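# Sums and Rare Observations: The Streaming Complexity of Stable Tests on I.I.D. Data from a Known Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We characterize the memory needed to compute a test statistic in one pass over i.i.d. data from a known distribution, such as the null hypothesis of the test. The result covers every bounded symmetric statistic that is stable, meaning that redrawing a small fraction of the sample changes it little. Any $s$-bit algorithm with mean squared error $\delta$ can be replaced by $O(s^{1+\gamma})$ running sums and stored rare observations, with error $O(\delta/\gamma^2+\epsilon)$. The constant in the size depends on $\gamma$, $\epsilon$ and the stability. Up to constants, the word size and a change of accuracy, the optimal memory is the number of significant eigenvalues of an explicit covariance operator. In particular, reproducing the decision of the runs test with small constant error takes linear memory. Our bounds count working memory, not time or program size.**

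## I. Introduction

A statistical test is normally defined as if the whole sample were at hand. When the sample is too large to keep, we can use only those tests that are computable from a small summary, and it is not obvious which these are. The t-test needs two running sums. The Kolmogorov-Smirnov (KS) statistic appears to need the sorted sample, yet Lall [19] showed that a quantile sketch of $O(\sqrt n\log n)$ words determines it to the precision that the test requires. That paper closes by asking which other tests can be performed in sublinear space, and by what algorithms.

We answer this question for all stable tests at once, in the model in which tests are calibrated: the observations are independent draws from a known distribution $P$. Stability is a mild condition. It holds for thresholds of statistics with $O(1/\sqrt n)$ bounded differences, and of normalized U-statistics of fixed order, whenever the limit law is continuous.

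It turns out that there is essentially one algorithm. It keeps sums of fixed functions of the observations, and it stores the few observations that fall in a fixed rare set. A general streaming algorithm can perform arbitrary nonlinear updates, and can use early data to decide what to record later. We show that neither ability saves much memory.

Our lower bounds also apply to algorithms that must work on all inputs. Our upper bounds are tailored to $P$. An error that vanishes under $P$ also vanishes under contiguous alternatives, so size and local power are preserved. Unlike [19], we give no guarantee on arbitrary data.

### A. Applications

**Distributed measurement:** Sums can be added and lists can be joined. Hence a stable test that can be performed on one i.i.d. stream can be performed, with nearly the same memory, when the sample is reordered or divided among any number of sites.

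**Choosing a test:** The memory cost of a test can be found from a covariance calculation, with no need to devise an algorithm or a reduction. Tests that serve similar purposes can have very different costs.

### B. Contributions

All results concern $[0,1]$-valued symmetric functions of i.i.d. inputs with known law.

- We turn any $s$-bit algorithm for a stable statistic into a summary of $O(s^{1+\gamma})$ sums and rare observations. The error grows by a factor $O(1/\gamma^2)$, which does not depend on the statistic, plus a small additive term (Theorem 4).
- Without assuming stability, we turn sequential protocols into simultaneous ones. The messages grow polynomially with the number of players, but the error does not (Theorem 1).
- We give a spectral formula for the memory of a uniformly stable sequence of statistics, tight up to constants, the word size and a change of accuracy (Theorem 5).
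- We apply the formula at small constant error. The runs test needs $\Omega(n)$ bits. Every nondegenerate, uniformly stable, label-invariant test on $q$ equally likely categories needs $\Omega(\min(n,q))$ bits. For kernel tests on a torus, the bandwidth determines the memory (Section VIII).

**Organization:** Section II reviews earlier work and Section III gives definitions. Sections IV and V extract linear structure from an arbitrary algorithm, and Section VI builds a summary from that structure. Section VII derives the spectral formula, Section VIII applies it, and Section IX concludes.

## II. Related Work

The KS algorithm of [19] improves with its quantile sketch, for instance by using that of Karnin, Lang and Liberty [18]. For i.i.d. data, Lebeda and Tětek [20] match the sample complexity of the KS test up to a constant in polylogarithmic space, using a different statistic. Diakonikolas et al. [9] prove memory-sample tradeoffs for testing discrete distributions, and Woodruff [25] proves lower bounds for counting distinct elements in random data. See [5] for a survey. These works treat particular problems. General classifications, such as the zero-one law of Braverman and Ostrovsky [6], concern functions of item frequencies on worst-case streams.

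Li, Nguyen and Woodruff [21] showed that algorithms which tolerate deletions can be replaced by linear sketches. Later work treats modular updates [13] and streams of polynomial length [15], while Kallaugher and Price [16] show that the equivalence can fail for restricted streams. These reductions do not apply to an algorithm that is correct only on a typical insertion-only sample. The closest result to ours is due to Kannan, Mossel, Sanyal and Yaroslavtsev [17]. They characterize the cost of sketching a function of a uniform vector over $\mathbb F_2$ by its approximate Fourier dimension, and deduce bounds for random streams. Their argument uses the translation invariance of the uniform distribution, which the histogram of a sample lacks.

Feldman et al. [11] make deterministic streaming algorithms for symmetric functions mergeable, and show that this fails for promise problems. Under product distributions, one-way protocols can be combined into a simultaneous protocol at the price of adding their errors [2]. Theorem 1(a) is a version of that fact, and Theorem 1(b) removes the accumulation of error.

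Several of our tools are borrowed. Stability is noise stability in the sense of [4]. Lemma 1 builds on the pinning argument of [22], [23]. Lemma 2 combines the entropic proof of Chang's inequality [14] with conditioning on a double sample [24]; related bounds on Fisher information appear in [3]. The reweighting in Lemma 3 resembles that of [7], the buckets in Algorithm 1 are a form of color-coding [1], and our covariance operator is an analogue of the one defining active subspaces [8].

## III. Preliminaries

### A. Problem Definition

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a standard Borel space $\mathcal X$. A *statistic* is a measurable symmetric function $T:\mathcal X^n\to[0,1]$, such as a p-value or the indicator of rejection. We write $\|\cdot\|$ for $L^2$ and operator norms, $|\cdot|$ for the Euclidean norm, and $[n]=\{1,\dots,n\}$. Information is measured in nats.

An *$s$-bit algorithm*, where $s\ge1$, keeps a state in $\{0,1\}^s$. Each new state is an arbitrary measurable function of the old state, the observation, its position, and a random string that is provided free. The output $\hat T$ depends on the last state and the random string. Its *error* is $\mathbb E(T-\hat T)^2$. Let $\mathrm{mem}_\delta(T)$ be the least $s$ that achieves error at most $\delta$.

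We ask the algorithm to reproduce the test, not merely its power. For optimal tests these goals nearly coincide. Suppose that $T=\mathbf 1[L>c]$ for a likelihood ratio $L$, and that a test $\hat T$ comes within $\theta^2$ of minimizing $c\cdot\text{size}-\text{power}$. Then $\mathbb E\,|L-c|\,|\hat T-T|\le\theta^2$, so $\Pr[\hat T\ne T]\le\theta+\Pr[|L-c|\le\theta]$.

### B. Stability

*Definition 1:* Let $D\ge1$ be an integer and $0<\epsilon\le1$. Form $X'$ from $X$ by redrawing each observation independently with probability $1/D$. A statistic $T$ is *$(D,\epsilon)$-stable* if $\mathbb E(T(X)-T(X'))^2\le\epsilon$. A sequence $(T_n)$ is *uniformly stable* if for each $\epsilon$ there is a $D$ such that $T_n$ is $(D,\epsilon)$-stable for all large $n$. The law $P$ may vary with $n$.

We use the Hoeffding decomposition [10]. A square-integrable symmetric function is an orthogonal sum $T=\sum_{S\subseteq[n]}T_S$, where $T_S=f_{|S|}(X_S)$ and each $f_d$ is symmetric and has mean zero in every argument. It gives

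$$\mathbb E(T(X)-T(X'))^2=2\sum_S\big(1-(1-1/D)^{|S|}\big)\|T_S\|^2. \tag{1}$$

*Observation 1:* (i) If $T$ is $(D,\epsilon)$-stable, then $\sum_{|S|>D}\|T_S\|^2\le\epsilon$.

(ii) Let $Z_n$ be symmetric and square-integrable. Suppose that redrawing one observation changes $Z_n$ by $O(1/n)$ in mean square, and that $Z_n$ has a limit law with no atom at $c$. Then $\mathbf 1[Z_n>c]$ is uniformly stable.

*Proof:* Part (i) follows from (1), since $2(1-1/e)>1$. In (ii), the hypothesis says that $\sum_S|S|\,\|(Z_n)_S\|^2\le J$ for a constant $J$. By (1), applied to $Z_n$, the decision changes with probability at most $\Pr[|Z_n-c|\le\theta]+2J/(D\theta^2)$. Choose $\theta$ small and then $D$ large. ∎

### C. Sum Summaries

*Definition 2:* A *sum summary of size $K$* has two parts:

- at most $K$ counters $\sum_i g_j(X_i,\omega_i)$, where the $g_j$ are fixed integer-valued functions bounded in absolute value by $Kn$, and the $\omega_i$ are fresh uniform random numbers;
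- the multiset of observations in a fixed set, replaced by an overflow flag if there are more than $K$ of them.

The estimate is a possibly randomized function of the summary.

The link between algorithms and summaries is a class of subspaces. Let $L^2(A)$ denote the functions in $L^2(P)$ that vanish outside $A$.

*Definition 3:* For an integer $k\ge1$, a *$k$-space* is a subspace $W=L^2(A)+V+\mathbb R\mathbf 1$ of $L^2(P)$ with $nP(A)\le k$ and $\dim V\le k$. If $\Pi$ is the orthogonal projection onto $W$, we put $T^W=\Pi^{\otimes n}T$.

Because $W$ contains the constants, the Hoeffding kernels of $T^W$ are $\Pi^{\otimes d}f_d$.

## IV. Removing the Dependence on the Past

What an algorithm records about one stretch of the stream may depend on everything before it. In this section we replace such an algorithm by a single map applied to each stretch separately. Stability is not needed here.

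The main tool is the following lemma. If any one of several independently chosen messages suffices to compute a value, then a fixed message that is not much longer suffices too.

*Lemma 1:* Let $Y,Z_0,\dots,Z_r$ be independent, with $r\ge2$, and let $Z=(Z_0,\dots,Z_r)$. Let $v=v(Y,Z)\in[0,1]$, let $\sigma=\sigma(Y)$ take finitely many values, and let $\mu_j=\mu_j(Y,Z_j)\in\{0,1\}^\ell$ for $j\in[r]$. For every integer $t\ge1$, one can append at most $rt\ell$ bits to $\sigma$ to obtain a map $\sigma'(Y)$ with

$$\|v-\mathbb E[v\mid\sigma',Z]\|^2\le2\sum_{j=1}^r\|v-\mathbb E[v\mid\sigma,\mu_j,Z]\|^2+\frac{\ell}{t^{r-1}}.$$

*Proof:* For $j=2,\dots,r$, let $\pi_j$ be an independent list of i.i.d. copies of $Z_j$, with length uniform on $\{0,\dots,t-1\}$. Put $\sigma_1=\sigma$, and form $\sigma_j$ by appending $\mu_j(Y,z)$ to $\sigma_{j-1}$ for each $z$ in $\pi_j$. Write

$$\Theta_j=(Z_1,\dots,Z_j,\pi_2,\dots,\pi_j),\qquad\Theta=(Z_0,\Theta_r).$$

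Let $N_1=\mu_1$. For $j\ge2$, draw $N_j$ with fresh randomness from the conditional law of $N_{j-1}$ given $(\sigma_j,\mu_j,\Theta_j)$. Note that $(Y,N_1,\dots,N_j,\Theta_j)$ is independent of the components of $\Theta$ outside $\Theta_j$.

We first show that $I_j=I(N_j;Y\mid\sigma_j,\Theta_j)$ decays geometrically. By construction,

$$I_j=I(N_j;\mu_j\mid\sigma_j,\Theta_j)=I(N_{j-1};\mu_j\mid\sigma_j,\Theta_j).$$

Let $\bar Z=(Z^1,\dots,Z^t)$ be fresh copies of $Z_j$ and put $\mu^a=\mu_j(Y,Z^a)$. When $\pi_j$ has length $a-1$, the pair $(\pi_j,Z_j)$ is distributed as $(Z^1,\dots,Z^a)$. Conditioning also on the unused copies changes nothing. The chain rule and data processing therefore give

$$I_j=\frac1t\sum_{a=1}^tI(N_{j-1};\mu^a\mid\mu^1,\dots,\mu^{a-1},\sigma_{j-1},\Theta_{j-1},\bar Z)\le\frac{I_{j-1}}t.$$

Since $I_1\le\ell$, we have $I_r\le\ell/t^{r-1}$.

We next show that $N_r$ can still stand in for $\mu_1$. Write $\mathbb E[v\mid\sigma,\mu_1,Z]=h(\sigma,\mu_1,Z)$, with $0\le h\le1$ everywhere, and set

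$$v_j=\mathbb E[h(\sigma,N_j,Z)\mid Y,\Theta].$$

Let $\mathcal P_j$ be conditional expectation given $(\sigma_j,\mu_j,\Theta)$. The definition of $N_j$ gives $v_j=\mathcal P_jv_{j-1}$. Hence

$$\begin{aligned}\|v-v_j\|^2&=\|v-\mathcal P_jv\|^2+\|\mathcal P_j(v-v_{j-1})\|^2\\&\le\|v-\mathbb E[v\mid\sigma,\mu_j,Z]\|^2+\|v-v_{j-1}\|^2.\end{aligned}$$

By induction, $\|v-v_r\|^2\le\sum_j\|v-\mathbb E[v\mid\sigma,\mu_j,Z]\|^2$.

Finally, $|v_r-\mathbb E[v_r\mid\sigma_r,\Theta]|$ is at most the total variation distance between the laws of $N_r$ given $(Y,\Theta)$ and given $(\sigma_r,\Theta)$. By Pinsker's inequality, its mean square is at most $I_r/2$. So $\|v-\mathbb E[v\mid\sigma_r,\Theta]\|^2$ satisfies the claimed bound. Fix lists $\pi_j$ that do at least as well as the average, and take $\sigma'=\sigma_r$. ∎

Now let $Y_1,\dots,Y_R$ be i.i.d. and let $F(Y_1,\dots,Y_R)\in[0,1]$ be symmetric. A *sequential protocol* starts from a fixed $M_0$, computes $M_i=u_i(M_{i-1},Y_i)\in\{0,1\}^s$, and outputs $\hat F(M_R)\in[0,1]$. The *loss* of a map $\sigma$ is $\|F-\mathbb E[F\mid\sigma(Y_1),\dots,\sigma(Y_R)]\|^2$.

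*Theorem 1:* Suppose that a sequential protocol has $\|F-\hat F\|^2\le\delta$.

(a) Some $s$-bit map has loss at most $R\delta$.

(b) For every integer $r\ge2$ and every $0<\epsilon\le1$, some map with at most $16r^2(3R/\epsilon)^4s^{1+1/(r-1)}$ bits has loss at most $2r^2\delta+\epsilon$.

*Proof:* Given $\sigma$, let $E_i$ average over $Y_i$ conditionally on $\sigma(Y_i)$, and let $E_C=\prod_{i\in C}E_i$. The operators $\Delta_i=E_{[i-1]}(I-E_i)$ are mutually orthogonal projections with sum $I-E_{[R]}$. So the loss is $\sum_i\|\Delta_iF\|^2$.

For (a), take $\sigma=u_1(M_0,\cdot)$. Then $E_1\hat F=\hat F$, so $\|(I-E_1)F\|^2\le\delta$. By symmetry, every $\|\Delta_iF\|^2$ is at most $\delta$.

For (b), put

$$\alpha=\frac\epsilon{3R},\qquad L=\lceil r/\alpha\rceil,\qquad\ell=Ls,\qquad t=\lceil(\ell/\alpha)^{1/(r-1)}\rceil.$$

Start with a constant $\sigma$. As long as appending at most $rt\ell$ bits can raise $\|E_1F\|^2$ by more than $\alpha$, do so. This happens at most $1/\alpha$ times. Since $\ell\le2rs/\alpha$ and $t\le8s^{1/(r-1)}/\alpha^2$, the final $\sigma$ has the stated length. For any extension $\sigma'$ by at most $rt\ell$ bits, with operators $E_i'$, symmetry gives

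$$\|(E_i'-E_i)F\|^2\le\alpha\quad\text{for all }i. \tag{2}$$

Let $\delta_j=\|\Delta_j(F-\hat F)\|^2$, so that $\sum_j\delta_j\le\delta$. Fix $i$, and put $j=\lceil i/r\rceil$ and $v=E_{[i-1]}F$. Choose disjoint sets $C_1,\dots,C_r\subseteq[i-1]$, each of size $j-1$. Let $\hat F^a$ be the output when the protocol reads the inputs in $C_a$ first, then $Y_i$, and then the rest. By symmetry, $\|E_{C_a}(I-E_i)(F-\hat F^a)\|^2=\delta_j$. So $y_a=E_{[i-1]}\hat F^a$ satisfies

$$\|(I-E_i)(v-y_a)\|^2\le\delta_j. \tag{3}$$

We apply Lemma 1 with $Y=Y_i$. For $a\in[r]$, let $Z_a$ consist of the values $(\sigma(Y_l))_{l\in C_a}$ and $L$ states $M^1,\dots,M^L$. These states are drawn independently from the conditional law, given those values, of the state reached after reading $C_a$. Let $Z_0$ consist of the remaining values $\sigma(Y_l)$ with $l<i$, together with $Y_{i+1},\dots,Y_R$. Then $Y_i,Z_0,\dots,Z_r$ are independent, and $v$ is a function of them. Let $\mu_a$ list the $L$ states $u_j(M^c,Y_i)$.

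Let $o_a(M)$ be the expected output when the $a$th run is continued from state $M$ after position $j$, given $(\sigma(Y_l))_{l<i}$ and $(Y_l)_{l>i}$. The average

$$\tilde y_a=\frac1L\sum_{c=1}^Lo_a\big(u_j(M^c,Y_i)\big)$$

is a function of $(\mu_a,Z)$. Given $Y_1,\dots,Y_R$, it has mean $y_a$ and variance at most $1/(4L)$. Thus $E_i(v-y_a)+\tilde y_a$ is a function of $(\sigma(Y_i),\mu_a,Z)$, and by (3) its squared distance from $v$ is at most $\delta_j+1/(4L)$.

Lemma 1 now supplies an extension $\sigma'$ with $\|(I-E_i')v\|^2\le2r\delta_j+2\alpha$. By (2), also $\|(E_i'-E_i)v\|^2\le\alpha$. These two components are orthogonal, so

$$\|\Delta_iF\|^2=\|(I-E_i)v\|^2\le2r\delta_{\lceil i/r\rceil}+3\alpha.$$

Each $j$ arises from at most $r$ values of $i$. Summing over $i$ proves (b). ∎

## V. From Messages to Sums

We next ask which sums over a block of observations can be predicted from a short message. Let $\sigma$ be a $b$-bit function of $X_1,\dots,X_m$, with $b\ge1$. For scalar or vector-valued $g$, put

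$$\mathcal Sg=\frac1{\sqrt m}\sum_{i=1}^m\Big(g(X_i)-\int g\,dP\Big),\qquad Bg=\mathbb E[\mathcal Sg\mid\sigma].$$

Note that $\|B\|\le1$. For a symmetric matrix $M$, we write $M_+$ for its positive part.

*Lemma 2:* Let $g:\mathcal X\to\mathbb R^N$ satisfy $\int gg^\top dP\preceq I$, $|g|^2\le m$ and $\int|g|^2dP\le L$. Then $\mathbb E|Bg|^2\le4b+4\sqrt{bL}$.

*Proof:* Draw $2m$ independent observations $Z=(Z_i^+,Z_i^-)_{i\le m}$ and independent uniform signs $\zeta_i$, and let $X_i=Z_i^{\zeta_i}$. Let $\Phi$ be the matrix with columns $d_i/\sqrt m$, where $d_i=g(Z_i^+)-g(Z_i^-)$. The unselected observations are independent of $\sigma$, so $Bg=\mathbb E[\Phi\zeta\mid\sigma]$.

Put $y=\mathbb E[\zeta\mid\sigma,Z]$ and $C=\mathbb E[yy^\top\mid Z]$. Jensen's inequality gives $0\preceq C\preceq I$ and $\mathbb E|Bg|^2\le\mathbb E\operatorname{tr}(\Phi^\top\Phi C)$. For each value of $Z$, Pinsker's inequality and the independence of the signs give $\operatorname{tr}C\le2\sum_iI(\zeta_i;\sigma)\le2b$. Hence the Frobenius norm $\|C\|_F$ is at most $\sqrt{2b}$, and

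$$\operatorname{tr}(\Phi^\top\Phi C)\le4b+\sqrt{2b}\,\|(\Phi^\top\Phi-2I)_+\|_F.$$

The matrices $\Phi^\top\Phi$ and $\Phi\Phi^\top$ have the same nonzero eigenvalues, and $\mathbb E\Phi\Phi^\top\preceq2I$. So the last norm is at most $\|\Phi\Phi^\top-\mathbb E\Phi\Phi^\top\|_F$. The mean square of this quantity is at most $\mathbb E|d_1|^4/m\le4\,\mathbb E|d_1|^2\le8L$. ∎

The bound on $|g|$ matters. A message that stores one rare observation predicts the sums of very many functions supported on a rare set. The next lemma shows that this is the only exception.

*Lemma 3:* For every $0<\beta\le1$ there are a set $A$ with $mP(A)\le2^{11}b/\beta^4$ and a subspace $V$ with $\dim V\le2^{12}b/\beta^6$ such that $\|Bg\|\le\beta\|g\|$ for all $g\perp L^2(A)+V$.

*Proof:* Let $e=(e_1,\dots,e_N)^\top$ be an orthonormal basis for the functions of $\sigma$, and define the bounded function

$$\psi(x)=\frac1{\sqrt m}\sum_{i=1}^m\big(\mathbb E[e\mid X_i=x]-\mathbb Ee\big).$$

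The coordinate vector of $Bg$ is $\mathbb E[e\,\mathcal Sg]=\int g\psi\,dP$. In particular, $\int\psi\psi^\top dP=BB^*\preceq I$.

Put $\eta=\beta^2/4$ and $K=64b/\eta^2$. We claim that every matrix $0\preceq Q\preceq I$ satisfies

$$L:=\int\min(\psi^\top Q\psi,\,m)\,dP\le\eta\operatorname{tr}Q+K. \tag{4}$$

Let $g=\min(1,m/\psi^\top Q\psi)\,Q^{1/2}\psi$. Then $\int gg^\top dP\preceq I$ and $|g|^2\le\min(\psi^\top Q\psi,m)$, so Lemma 2 applies. Moreover,

$$L=\int\langle g,Q^{1/2}\psi\rangle\,dP=\mathbb E\langle Bg,Q^{1/2}e\rangle.$$

By Cauchy-Schwarz, $L^2\le(4b+4\sqrt{bL})\operatorname{tr}Q$. If $L>\max(b,\eta\operatorname{tr}Q)$, this gives $\eta L\le8\sqrt{bL}$, that is, $L\le K$. This proves (4).

For measurable $a:\mathcal X\to[0,1]$, let $\Sigma_a=\int a\,\psi\psi^\top dP$ and consider

$$\operatorname{tr}\big(Q(\Sigma_a-\eta I)\big)+m\int(1-a)\,dP.$$

By (4), its minimum over $a$ is at most $K$ for each $Q$. The expression is affine and continuous in each variable, and both variables range over compact convex sets, using the weak\* topology for $a$. The minimax theorem gives a single $a$ with

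$$\operatorname{tr}(\Sigma_a-\eta I)_++m\int(1-a)\,dP\le K.$$

Take $A=\{a<1/2\}$, so that $mP(A)\le2K$. At most $K/\eta$ eigenvalues of $\Sigma_a$ exceed $2\eta$, and $\int_{A^c}\psi\psi^\top dP\preceq2\Sigma_a$. So the operator $g\mapsto B(g\mathbf 1_{A^c})$ has at most $K/\eta$ singular values above $\beta$. Let $V$ be the span of the corresponding right singular vectors. ∎

*Theorem 2:* Let $T$ be a $(D,\epsilon)$-stable statistic that has an $s$-bit algorithm with error at most $\delta$. Put $R=\lceil D^2/\epsilon\rceil$.

(a) There is an $O(R^3s)$-space $W$ with $\|T-T^W\|^2\le2R\delta+8\epsilon$.

(b) For each integer $r\ge2$, there is an $O(r^2R^{11}s^{1+1/(r-1)})$-space $W$ with $\|T-T^W\|^2\le4r^2\delta+10\epsilon$.

The implied constants are absolute.

*Proof:* If $n<2R^2$, take $W=L^2(P)$. Otherwise, cut the stream into blocks $Y_1,\dots,Y_R$ of length $m=\lfloor n/R\rfloor$, followed by fewer than $R$ leftover observations.

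Call $S\subseteq[n]$ *spread* if $|S|\le D$, it contains no leftover position, and it meets each block at most once. A uniformly random set of size $d\le D$ fails to be spread with probability at most $d^2/(2R)+dR/n\le d^2/R\le\epsilon$. For a symmetric function $G$, let $G^\circ$ be the sum of $G_S$ over spread sets. By Observation 1(i),

$$\|G-G^\circ\|^2\le2\epsilon\quad\text{whenever }\|G_S\|\le\|T_S\|\text{ for all }S. \tag{5}$$

Fix a random string for which the algorithm has error at most $\delta$, and clip its output to $[0,1]$. Averaging over the leftover observations gives a sequential protocol with error at most $\delta$ for $F=\mathbb E[T\mid Y_1,\dots,Y_R]$. Also $\|T-F\|^2\le\|T-T^\circ\|^2\le2\epsilon$.

Theorem 1 gives a $b$-bit map $\sigma$ with loss at most $\delta'$. In case (a), $b=s$ and $\delta'=R\delta$. In case (b), $b=O(r^2R^8s^{1+1/(r-1)})$ and $\delta'=2r^2\delta+\epsilon$. Writing $\vec\sigma$ for the $R$ messages, we have

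$$\|T-\mathbb E[T\mid\vec\sigma]\|^2\le\delta'+2\epsilon.$$

Apply Lemma 3 with $\beta=R^{-1/2}$, and let $W=L^2(A)+V+\mathbb R\mathbf 1$. Since $n\le2Rm$, this is a $2^{12}R^3b$-space. Its projection satisfies $\|B(I-\Pi)\|\le\beta$.

Let $G=T-T^W$. Its Hoeffding kernels $g_d$ satisfy $g_d=(I-\Pi^{\otimes d})g_d$. Telescoping $I-\Pi^{\otimes d}$ into $d$ terms, each with a factor $I-\Pi$, gives

$$\|B^{\otimes d}g_d\|\le d\beta\|g_d\|\le\sqrt\epsilon\,\|g_d\|\qquad(d\le D).$$

Group the terms of $G^\circ$ by the set of blocks that they meet. The group for a given set of $d$ blocks has norm $m^{d/2}\|g_d\|$. Its conditional expectation given $\vec\sigma$ is $m^{d/2}B^{\otimes d}g_d$, evaluated at the messages of those blocks. Different groups are orthogonal both before and after conditioning, since each has mean zero in every block that it involves. Hence $\|\mathbb E[G^\circ\mid\vec\sigma]\|\le\sqrt\epsilon\,\|G^\circ\|$.

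Since $G^\circ$ is an orthogonal projection of $T$, and $\|T\|\le1$,

$$\begin{aligned}\|G^\circ\|^2&=\langle G^\circ,T-\mathbb E[T\mid\vec\sigma]\rangle+\langle\mathbb E[G^\circ\mid\vec\sigma],T\rangle\\&\le\|G^\circ\|\big(\sqrt{\delta'+2\epsilon}+\sqrt\epsilon\big).\end{aligned}$$

Thus $\|G^\circ\|^2\le2\delta'+6\epsilon$, and (5) gives $\|G\|^2\le2\delta'+8\epsilon$. ∎

## VI. The Algorithm

We now turn a $k$-space $W$ into a summary. The function $T^W$ involves products over distinct observations, whereas a product of running sums also contains repeated ones. We avoid the repetitions by sending observations to random buckets and multiplying only sums from different buckets.

Let $R=\lceil D^2/\epsilon\rceil$ as before. Let $\phi$ be the vector formed by an orthonormal basis of the orthogonal complement of $L^2(A)$ in $W$. It has at most $k+1$ coordinates. Each $f\in W$ can be written as $f\mathbf 1_A+\langle a_f,\phi\rangle$ with $|a_f|\le\|f\|$. Put $A'=A\cup\{|\phi|^2>n\}$. By Markov's inequality, $nP(A')\le2k+1$.

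**Algorithm 1** SumSummary($T$, $W$)

**Input:** A stream $X_1,\dots,X_n$

**Output:** An estimate of $T$

1. Set the vectors $z_1,\dots,z_R$ to zero.
2. For each observation $x$:
   - If $x\in A'$, store it. If this makes more than $3kR$ stored observations, flag an overflow, in which case the output is 0.
   - Otherwise, round each coordinate of $\phi(x)$, independently and without bias, to an adjacent multiple of $1/R$. Add the result to $z_j$ for a uniformly random bucket $j\in[R]$.
3. Give each stored observation an independent uniform bucket.
4. For $f\in W$, define $N_jf=\langle a_f,z_j\rangle+\sum_{x\text{ stored in bucket }j}f(x)$.
5. Return the following value, clipped to $[0,1]$:
$$\hat T=\sum_{C\subseteq[R],\,|C|\le D}\Big(\bigotimes_{j\in C}N_j\Big)\,\Pi^{\otimes|C|}f_{|C|}.$$

*Theorem 3:* If $T$ is $(D,\epsilon)$-stable and $W$ is a $k$-space, then Algorithm 1 uses a sum summary of size $3kR$ and has error at most $\|T-T^W\|^2+4\epsilon$.

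*Proof:* The vectors $Rz_j$ form at most $(k+1)R$ integer counters, with increments bounded by $R\sqrt n+1$. This gives the size. An overflow has probability at most $1/R\le\epsilon$, so it adds at most $\epsilon$ to the error. Clipping can only help. It remains to analyze $\hat T$ with an unlimited list.

Let $\xi_i$ be the rounding error for $X_i$, taken to be zero if $X_i$ is stored. Put $\Lambda_if=f(X_i)+\langle a_f,\xi_i\rangle$ and $u_d=\Pi^{\otimes d}f_d$. Then $N_j$ is the sum of the $\Lambda_i$ over bucket $j$. Therefore

$$\hat T=\sum_{|S|\le D}\mathbf 1[\text{the buckets of }S\text{ are distinct}]\ \Big(\bigotimes_{i\in S}\Lambda_i\Big)u_{|S|}.$$

Kernels are evaluated only at distinct observations, so this is well defined almost surely.

The noise $\langle a_f,\xi_i\rangle$ has mean zero given $X_i$, and its mean square is at most $\|f\|^2/(4R^2)$. Expanding the tensor product into orthogonal terms gives, for $|S|=d\le D$,

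$$\begin{aligned}\Big\|T_S-\Big(\bigotimes_{i\in S}\Lambda_i\Big)u_d\Big\|^2&\le\|f_d-u_d\|^2+\Big(\big(1+\tfrac1{4R^2}\big)^d-1\Big)\|u_d\|^2\\&\le\|f_d-u_d\|^2+\epsilon\|f_d\|^2.\end{aligned}$$

Given the buckets, the terms of $T-\hat T$ for different $S$ are orthogonal, because each has mean zero in every pair $(X_i,\xi_i)$ with $i\in S$. Sets of size at most $D$ with distinct buckets contribute at most $\|T-T^W\|^2+\epsilon$. A set of size at most $D$ has a repeated bucket with probability at most $D^2/R\le\epsilon$, so these cases contribute at most $\epsilon$ in expectation. Larger sets contribute at most $\epsilon$ by Observation 1(i). ∎

Theorems 2 and 3 together give our main result.

*Theorem 4:* Let $T$ be a $(D,\epsilon)$-stable statistic of i.i.d. data from $P$, and let $R=\lceil D^2/\epsilon\rceil$. If $T$ has an $s$-bit algorithm with error at most $\delta$ under $P$, then it has

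(a) a sum summary of size $O(R^4s)$ with error at most $2R\delta+12\epsilon$;

(b) for every integer $r\ge2$, a sum summary of size $O(r^2R^{12}s^{1+1/(r-1)})$ with error at most $4r^2\delta+14\epsilon$.

The implied constants are absolute. For $0<\gamma\le1$, the choice $r=\lceil1/\gamma\rceil+1$ gives the form stated in the introduction.

### A. Computational Analysis

If an observation fits in $w$ bits, a summary of size $K$ occupies $O(K(w+\log(Kn)))$ bits. Algorithm 1 updates at most $k+1$ counters per observation. Given the sample, the distribution of the summary does not depend on the order of arrival. Summaries of disjoint parts of the sample merge without further error. We do not bound the cost of describing $\phi$ and $A$, or of evaluating line 5.

## VII. Picking $k$

It remains to read the size of the best $k$-space from the statistic. Let

$$\partial_i(x)=\mathbb E[T\mid X_1,\dots,X_{i-1},X_i=x]-\mathbb E[T\mid X_1,\dots,X_{i-1}]$$

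be the change in the forecast of $T$ when the $i$th observation turns out to be $x$. The *influence operator* $\Gamma$ on $L^2(P)$ has kernel

$$\Gamma(x,y)=\sum_{i=1}^n\mathbb E\,\partial_i(x)\partial_i(y)=\sum_{d\ge1}\binom nd\langle f_d(x,\cdot),f_d(y,\cdot)\rangle.$$

The second form follows from $\partial_i(x)=\sum_{S\subseteq[i-1]}f_{|S|+1}(x,X_S)$. The operator is positive semidefinite, annihilates constants, and has trace $\operatorname{Var}T$. With eigenvalues $\lambda_j$ listed in decreasing order, define

$$\tau(k)=\inf_{nP(A)\le k}\ \sum_{j>k}\lambda_j(\mathbf 1_{A^c}\Gamma\mathbf 1_{A^c}),\qquad\operatorname{rank}_\epsilon(T)=\min\{k\ge1:\tau(k)\le\epsilon\}.$$

Thus the rank counts the significant eigenvalues that remain after a rare set is discarded. By Ky Fan's principle,

$$\tau(k)=\inf_\Pi\operatorname{tr}\big(\Gamma(I-\Pi)\big), \tag{6}$$

where $\Pi$ ranges over projections onto spaces $L^2(A)\oplus V$ with $nP(A)\le k$, $V\subseteq L^2(A^c)$ and $\dim V\le k$.

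*Observation 2:* If $T$ is $(D,\epsilon)$-stable, then

$$\tau(k+1)\le\inf_{k\text{-spaces }W}\|T-T^W\|^2\le D\tau(k)+\epsilon.$$

*Proof:* For any orthogonal projection $\Pi$,

$$\operatorname{tr}\big(\Gamma(I-\Pi)\big)=\sum_{d\ge1}\binom nd\|((I-\Pi)\otimes I)f_d\|^2. \tag{7}$$

By the symmetry of $f_d$, the quantity $\|(I-\Pi^{\otimes d})f_d\|^2$ lies between $\|((I-\Pi)\otimes I)f_d\|^2$ and $d$ times that. Sum over $d$, using Observation 1(i) for $d>D$ in the upper bound. Adjoining the constants adds at most one dimension and cannot increase (7). ∎

*Theorem 5:* Let $(T_n)$ be uniformly stable. For every $0<\epsilon\le1$ there are $\delta>0$ and $C$ such that, for all large $n$:

(i) $\operatorname{rank}_\epsilon(T_n)\le C\,\mathrm{mem}_\delta(T_n)$;

(ii) $T_n$ has a sum summary of size $C\operatorname{rank}_\delta(T_n)$ with error at most $\epsilon$. If observations fit in $w$ bits, then $\mathrm{mem}_\epsilon(T_n)\le C(w+\log n)\operatorname{rank}_\delta(T_n)$.

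*Proof:* Put $\epsilon'=\epsilon/10$, and choose $D$ so that $T_n$ is $(D,\epsilon')$-stable for large $n$. Let $R=\lceil D^2/\epsilon'\rceil$ and $\delta=\epsilon'/R$. Theorem 2(a) gives an $O(R^3\,\mathrm{mem}_\delta(T_n))$-space with $\|T_n-T_n^W\|^2\le\epsilon$. Observation 2 then gives (i).

If $\tau(k)\le\delta$, Observation 2 gives a $k$-space with $\|T_n-T_n^W\|^2\le3\epsilon'$. Theorem 3 then gives (ii). The bound in bits uses $\operatorname{rank}_\delta(T_n)\le n$. ∎

In particular, suppose that $w=O(\log n)$. A uniformly stable test can be performed to every constant accuracy in $n^{a+o(1)}$ bits if and only if $\operatorname{rank}_\epsilon(T_n)\le n^{a+o(1)}$ for every $\epsilon>0$.

## VIII. Evaluation on Standard Tests

We now calculate the rank of several tests. Each lower bound below holds for a sufficiently small constant error, and for the accept/reject decision alone.

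We first record a way to bound $\tau$ from below. Let $h(x,y)$ be symmetric, with $\int h(x,y)\,dP(y)=0$ and $\int h(x,y)^2dP(y)=1$ for all $x$. Let $H$ be its integral operator, and put $U=\binom n2^{-1/2}\sum_{i<j}h(X_i,X_j)$.

*Observation 3:* Every statistic $T$ satisfies $\sqrt{\tau(k)}\ge\mathbb E[TU]-\sqrt{k/n+k\|H\|^2}$.

*Proof:* We have $\mathbb E[TU]=\binom n2^{1/2}\langle f_2,h\rangle$ and $\binom n2\|f_2\|^2\le1$. For $\Pi$ as in (6), split the inner product along $\Pi\otimes I$. By (7),

$$\mathbb E[TU]\le\sqrt{\operatorname{tr}(\Gamma(I-\Pi))}+\|(\Pi\otimes I)h\|.$$

Finally, $\|(\Pi\otimes I)h\|^2=\operatorname{tr}(\Pi H^2)\le P(A)+k\|H\|^2$. ∎

We also use a consequence of Hall's theorem [12, Theorem 1]: if $\|H\|\to0$ and $\mathbb Eh(X_1,X_2)^4=o(n)$, then $U$ is asymptotically standard normal. Let $\varphi$ denote the standard normal density.

### A. One Sample

**The KS test.** Let $P$ be a continuous law on $\mathbb R$, and fix a significance level. By Donsker's theorem, a fixed grid of quantiles of $P$ reproduces the decision except with probability $\epsilon$, for large $n$. That approximation depends only on the cell counts, so it lies in $W^{\otimes n}$ for the space $W$ of step functions on the grid. Hence $\operatorname{rank}_\epsilon=O(1)$. This standard fact does not conflict with the larger sketch of [19], which handles arbitrary data.

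**Frequency-based tests.** The situation is quite different when the values serve only as labels.

*Corollary 1:* Let $P$ be uniform on $q=q_n\ge2$ categories. Let $(T_n)$ be uniformly stable and invariant under relabeling of the categories, with variance bounded away from zero. Then $\mathrm{mem}_\delta(T_n)=\Omega(\min(n,q))$ for some $\delta>0$.

*Proof:* The operator $\Gamma$ commutes with all permutations of the categories and annihilates constants. So it is $\operatorname{Var}(T_n)/(q-1)$ times the projection onto mean-zero functions. By (6),

$$\tau(k)\ge\operatorname{Var}(T_n)\Big(1-\frac kn-\frac k{q-1}\Big).$$

Apply Theorem 5(i). ∎

Up to logarithmic factors, no such test can therefore do better than storing the histogram or the sample. Pearson's $\chi^2$ test at a fixed level, with $q\to\infty$ and $q=o(n)$, is one example. It thresholds $U$ for $h=(q\mathbf 1[x=y]-1)/\sqrt{q-1}$, so Hall's theorem and Observation 1(ii) apply.

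**Kernel tests.** Let $P$ be uniform on a torus of fixed dimension $p$. Fix a bounded even function $\kappa$, supported in $[-1/2,1/2]^p$ and nonzero in $L^2$. Let $h$ be the centered and normalized version of $\kappa((x-y)/\lambda)$.

*Corollary 2:* Suppose that the bandwidth satisfies $\lambda\to0$ and $n\lambda^p\to\infty$. For fixed $c$, the test $\mathbf 1[U>c]$ needs $\Omega(\lambda^{-p})$ bits for some constant error. For every constant error, $O(\lambda^{-p})$ counters suffice.

*Proof:* Before normalization, the kernel has squared $L^2$ norm $\Theta(\lambda^p)$ and operator norm $O(\lambda^p)$. So $\|H\|^2=O(\lambda^p)$ and $\mathbb Eh^4=O(\lambda^{-p})$. Thus $U$ is asymptotically normal, the test is uniformly stable, and $\mathbb E[TU]\to\varphi(c)$. Observation 3 and Theorem 5(i) give the lower bound.

For the upper bound, average $h$ over pairs of cells in a grid of side about $\theta\lambda$. By continuity of translation in $L^2(\mathbb R^p)$, the resulting change in $h$, and hence in $U$, tends to zero in $L^2$ as $\theta\to0$, uniformly in small $\lambda$. The new statistic is a function of the cell counts. Since the limit law is continuous, the two decisions rarely differ. ∎

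### B. Two Sample

Let each observation be a uniform value in $[0,1]$ together with an independent fair sign that names its sample. Sort by value, and let $\zeta_i$ be the product of the $i$th and $(i+1)$st signs. The Wald-Wolfowitz runs test rejects when there are few runs of equal signs, that is, when $Z_n=(n-1)^{-1/2}\sum_i\zeta_i$ exceeds a constant $c$.

*Corollary 3:* For every $c$ there is a $\delta>0$ such that reproducing this decision with probability $1-\delta$ takes $\Omega(n)$ bits.

*Proof:* The $\zeta_i$ are independent fair signs, and they are independent of the values. So $Z_n$ is asymptotically normal. Replacing one observation changes $Z_n$ by at most $6/\sqrt{n-1}$. Hence $T=\mathbf 1[Z_n>c]$ is uniformly stable.

Cut $[0,1]$ into $n$ equal cells. Let $h$ be $\sqrt n$ times the product of the two signs when the values share a cell, and zero otherwise. Then $\|H\|^2=1/n$, and $U$ is $\sqrt{2/(n-1)}$ times the sum of the sign products over pairs that share a cell.

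A pair that is adjacent in sorted order has a sign product whose inner product with $T$ is $\mathbb E[T\zeta_1]\sim\varphi(c)/\sqrt n$. The number of adjacent pairs sharing a cell equals the number of empty cells, whose mean is asymptotic to $n/e$.

For a pair at rank distance $d$, the sign product is a product of $d$ of the $\zeta_i$. By symmetry and Parseval's identity, its inner product with $T$ has absolute value at most $\binom{n-1}d^{-1/2}$. This is $O(1/n)$ for $2\le d\le n-3$. On average $(n-1)/2$ pairs share a cell, and only three pairs have $d>n-3$. So the nonadjacent pairs contribute $O(1/\sqrt n)$ to $\mathbb E[TU]$.

It follows that $\mathbb E[TU]\to\sqrt2\,\varphi(c)/e>0$. Observation 3 and Theorem 5(i) complete the proof. ∎

## IX. Conclusions

For stable statistics of i.i.d. data from a known distribution, running sums and a short list of rare observations are nearly as powerful as any one-pass algorithm. The spectrum of the influence operator says how many are needed. In this model, that identifies which stable tests have small-space algorithms and supplies one algorithm for all of them.

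Several questions remain. Our summaries grow polynomially with the stability parameter $D$, and we do not know whether a dependence on $\log n$ could replace this. Such a result would cover every bounded symmetric statistic. It would also be valuable to characterize algorithms that must work for an unknown distribution, or that make several passes. Finally, the powers of $R$ in Theorem 4 are large, and a practical version would need smaller ones together with an efficient way to construct the summary.
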